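\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tran}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\bf Nonlinear RC circuits and cyclic monotonicity in mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fading memory system is shown to be a uniform limit of nonlinear RC circuits if and only if it is cyclic monotone in mean: cyclic sums of input/output samples, taken at suitably randomized times, have nonnegative expectation. Strictly increasing two-terminal resistors and capacitors, with ideal transformers, suffice for the synthesis. The continuous functionals of the past input that arise as limits of stored energies are exactly the storages of a supply rate determined by the input/output map. The class contains LTI systems with complex poles, so its linear members are not all relaxation systems.
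\end{abstract}

\section{Introduction}

The port behaviors of linear RC circuits have been understood since the work of Foster and Cauer \cite{Foster,Cauer}. In the language of Willems \cite{WillemsII}, they are the relaxation systems. One can decide from input/output measurements whether a linear system can be built from resistors, capacitors and ideal transformers, and the same measurements determine the energy in the capacitors. Chaffey, van Waarde and Sepulchre \cite{CvWS} connected both facts to convex analysis. They proved that relaxation amounts to cyclic monotonicity of the Hankel operator, whose convex potential is the stored energy. Their aim was a characterization, and a storage, that would carry over to nonlinear circuits.

Several nonlinear notions of relaxation have since been proposed. On the input/output side, these are based on convex potentials for the memory functional \cite{SCFH}, on completely monotone increments of the free response \cite{ShaliSepulchre}, and on variation diminishing Hankel operators \cite{WuSepulchre}. On the state space side, van der Schaft \cite{vdS} uses passive gradient systems with a Hessian metric, and singles out the input/output characterization of nonlinear reciprocity as a main question. The characterization of gradient systems in \cite{CvdSC} requires a state space model and a connection on the state space. Nonlinear RC circuits are also known to obey several port inequalities: passivity, passivity relative to each equilibrium \cite{JOGC}, and passivity from current to the derivative of voltage \cite{BraytonMoser,JOS}. To our knowledge, however, there is no condition on a nonlinear input/output map which is both necessary and sufficient for it to be synthesized, exactly or approximately, as an RC circuit.

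In this paper, we give such a condition for approximate synthesis. The currents and voltages of a monotone resistor network satisfy Rockafellar's cyclic inequality \cite{Rockafellar} at any sampling times. We show that an RC circuit satisfies the same inequality \emph{in expectation}, when each waiting time is uniformly distributed over a horizon chosen by the experimenter. Our main result is the converse. Every fading memory system with this property is approximated, uniformly over all inputs of a given amplitude and over all time, by finite circuits of strictly increasing two-terminal resistors and capacitors and ideal transformers. No state space model and no differentiability are assumed.

We then determine the energies that these circuits can store. The port behavior fixes a lower bound on the dissipated power, and every continuous storage which respects this bound is a limit of capacitor energies. Finally, we show that nonlinear RC circuits approximate some LTI systems with arbitrarily lightly damped poles. It follows that no input/output property which is preserved under uniform limits can both hold for all nonlinear RC circuits and reduce to relaxation in the LTI case.

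The proofs draw on several earlier ideas. Necessity rests on the evolution variational inequality for a Bregman divergence, for which see \cite{ASS}. Our potential combines Rockafellar's construction \cite{Rockafellar} with the available storage of Willems \cite{WillemsI}. The synthesis represents the past by a bank of lags, as in \cite{BoydChua}, and uses a separation of scales to suppress loading, as is done for static networks in \cite{ScellierMishra}. Its output stage is modeled on algorithms for tracking the best expert, and on their analysis by regret over time intervals \cite{HerbsterWarmuth,HazanSeshadhri}.

Section~\ref{sec:prelims} fixes the classes of systems and circuits. Section~\ref{sec:main} contains the characterization and Section~\ref{sec:storage} the description of the storages. LTI systems are treated in Section~\ref{sec:linear}, and Section~\ref{sec:conclusions} lists some open questions. The circuit used in the synthesis is constructed in the Appendix.

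\section{Preliminaries}\label{sec:prelims}

\subsection{Fading memory systems}

Let $\U$ be the set of measurable signals $u:[0,\infty)\to\R^m$ with $|u(t)|\le1$, identified when equal almost everywhere. Here $|\cdot|$ is the Euclidean norm, and the amplitude $1$ is a normalization. Elements of $\U$ serve both as future inputs, written $u$, and as \emph{pasts}, written $a$ or $b$. As for a Hankel operator, $a(\tau)$ is the input applied $\tau$ units of time ago. Applying $u$ for a time $t$ turns the past $a$ into
\[
a_t^u(\tau):=\begin{cases}u(t-\tau),&\tau<t,\\ a(\tau-t),&\tau\ge t.\end{cases}
\]
We write $a_t$ when $u$ is understood. The past $0$ is called \emph{rest}.

For $j=1,2,\dots$, define
\[
z_j(a):=2^{-j}\int_0^\infty e^{-j\tau}a(\tau)\dd\tau,\qquad
d(a,b)^2:=\sum_{j\ge1}|z_j(a)-z_j(b)|^2 .
\]
We have $j|z_j|\le2^{-j}$ and, along any trajectory $a_t$,
\begin{equation}\label{eq:lags}
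\dot z_j=-jz_j+2^{-j}u .
\end{equation}
Consequently,
\begin{equation}\label{eq:metric}
d(a,b)\le2,\qquad d(a_t^u,a_s^u)\le2|t-s|,\qquad d(a_t^u,b_t^u)\le e^{-t}d(a,b).
\end{equation}
The functions $e^{-j\tau}$ span a dense subspace of $L_1(0,\infty)$. Hence $d$ metrizes the weak$^*$ topology of $\U\subset L_\infty$, and $(\U,d)$ is compact. By the last inequality in \eqref{eq:metric}, the pasts $0_t^u$ reachable from rest are dense.

\begin{definition}
A \emph{fading memory system} is a continuous map $F:(\U,d)\to\R^m$ with $F(0)=0$. Its response to the input $u$, from the past $a$, is $y(t)=F(a_t^u)$.
\end{definition}

This is a version of the fading memory of Boyd and Chua \cite{BoydChua} for inputs with no slew rate limit. It includes every convolution with an integrable kernel, and every continuous function of finitely many such convolutions that vanishes at zero. It excludes direct feedthrough.

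\subsection{RC circuits and relaxation}

\begin{definition}\label{def:rc}
An \emph{RC circuit} is a system
\begin{equation}\label{eq:rc}
\dot q=-\nabla P(v)+Bu,\qquad v=\nabla E(q),\qquad y=B\tran v,
\end{equation}
where $B\in\R^{N\times m}$, and $E,P:\R^N\to[0,\infty)$ are convex, vanish at $0$ and have Lipschitz gradients. The circuit is \emph{elementary} if
\[
E(q)=\sum_iE_i(q_i),\qquad P(v)=\sum_kP_k(\nu_k\tran v),
\]
where the finitely many vectors $\nu_k$ span $\R^N$, and the functions $E_i,P_k:\R\to[0,\infty)$ are smooth, vanish at $0$ and have second derivatives between two positive constants.
\end{definition}

The vectors $q$ and $v$ are the capacitor charges and voltages, and $u$ and $y$ are the port currents and voltages. The function $E$ is the stored energy and $P$ is the co-content \cite{Millar,BraytonMoser}. An elementary circuit consists of two-terminal capacitors and resistors with characteristics $E_i'$ and $P_k'$, connected by ideal transformers whose turns ratios are the entries of $B$ and of the $\nu_k$. Exchanging currents and voltages gives RL circuits.

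A circuit \emph{realizes $F$ within $\eps$} if its output from $q(0)=0$ satisfies
\[
|y(t)-F(0_t^u)|\le\eps\qquad\text{for all }u\in\U\text{ and all }t\ge0 .
\]
The circuit itself is not required to have fading memory.

A stable, strictly proper LTI system is a \emph{relaxation system} if its impulse response is symmetric and completely monotonic. Equivalently \cite{WillemsII}, it has a realization
\begin{equation}\label{eq:relaxation}
\dot x=-Ax+Bu,\qquad y=B\tran x,\qquad A=A\tran\succ0 .
\end{equation}
This is an RC circuit with $E(x)=\frac12|x|^2$ and $P(x)=\frac12x\tran Ax$. Its poles are real. Its energy after the past $a$ is $\frac12\langle a,\Gamma a\rangle$, where $\Gamma$ is the Hankel operator \cite{WillemsII,CvWS}.

\subsection{Cyclic monotonicity}

A set of pairs $(u,y)\in\R^m\times\R^m$ is \emph{cyclic monotone} if
\[
u_0\tran(y_0-y_n)+\sum_{k=1}^nu_k\tran(y_k-y_{k-1})\ge0
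\]
for all pairs $(u_0,y_0),\dots,(u_n,y_n)$ in the set. Rockafellar \cite{Rockafellar} proved that this holds if and only if there is a closed, proper, convex function $f$ such that $u\in\partial f(y)$ for every pair in the set. For a cycle through $(u_0,y_0)=(0,0)$, the left hand side reduces to
\begin{equation}\label{eq:cyclic}
\sum_{k=1}^nu_k\tran(y_k-y_{k-1}).
\end{equation}

\section{RC circuits and cyclic monotonicity in mean}\label{sec:main}

In this section, we evaluate \eqref{eq:cyclic} on samples of a trajectory. If the sampling times are known in advance, even the lag $\dot y=-y+u$ gives a negative sum, since the current can be reversed just before the first sample. We therefore draw the sampling times at random.

\begin{definition}\label{def:experiment}
The $0$-step experiment is empty. An \emph{$n$-step experiment} $\Ex$, for $n\ge1$, consists of an input $u\in\U$, a horizon $T>0$, and a Borel map $t\mapsto\Ex_t$ from $[0,T]$ to a finite set of $(n-1)$-step experiments.
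\end{definition}

To run $\Ex$, draw $t$ uniformly from $[0,T]$, apply $u$ until time $t$, record the input and output at that instant, and continue with $\Ex_t$. Each input and horizon may thus depend on the earlier sampling times, but not on the next one. Running $\Ex$ on $F$ from the past $a$ produces samples $(u_1,y_1),\dots,(u_n,y_n)$. We put $y_0=F(a)$ and denote the expectation of \eqref{eq:cyclic} by $J(\Ex,a)$. Thus $J=0$ for the empty experiment, and otherwise
\begin{equation}\label{eq:J}
J(\Ex,a)=\frac1T\int_0^T\Big[u(t)\tran\big(F(a_t)-F(a)\big)+J(\Ex_t,a_t)\Big]\dd t .
\end{equation}

\begin{definition}
A fading memory system is \emph{cyclic monotone in mean} if $J(\Ex,0)\ge0$ for every experiment $\Ex$.
\end{definition}

For one-step experiments, this is passivity from rest: $\int_0^Tu\tran y\dd t\ge0$. The role of Rockafellar's convex potential is played by the following object.

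\begin{definition}
A \emph{co-content functional} for $F$ is a lower semicontinuous map $p:\U\to[0,\infty]$ with $p(0)=0$ such that, for all $a,u\in\U$ and $T>0$,
\begin{equation}\label{eq:cocontent}
\frac1T\int_0^Tp(a_t)\dd t\le p(a)+\frac1T\int_0^Tu(t)\tran\big(F(a_t)-F(a)\big)\dd t .
\end{equation}
The \emph{available co-content} of $F$ is $p_*:=\sup_{n\ge0}p_n$, where
\[
p_n(a):=\sup\{-J(\Ex,a)\mid\Ex\text{ is an $n$-step experiment}\}.
\]
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a fading memory system $F$, the following are equivalent:
\begin{enumerate}
\item[1)] $F$ is cyclic monotone in mean.
\item[2)] $F$ has a co-content functional.
\item[3)] For every $\eps>0$, some elementary RC circuit realizes $F$ within $\eps$.
\item[4)] For every $\eps>0$, some RC circuit realizes $F$ within $\eps$.
\end{enumerate}
In this case, $p_*$ is the least co-content functional.
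\end{theorem}

The proof uses three lemmas. The first concerns $F$ alone.

\begin{lemma}\label{lem:available}
The functionals $p_n$ are continuous, and $0=p_0\le p_1\le\cdots$. The functional $p_*$ is lower semicontinuous and satisfies \eqref{eq:cocontent}. Every co-content functional $p$ satisfies $p\ge p_*$.
\end{lemma}

\begin{proof}
Let $\omega$ be a nondecreasing modulus of continuity of $F$. By \eqref{eq:metric}, \eqref{eq:J} and induction, every $n$-step experiment satisfies
\[
|J(\Ex,a)|\le2n\max|F|,\qquad|J(\Ex,a)-J(\Ex,b)|\le2n\,\omega(d(a,b)).
\]
Hence $p_n$ is finite and has the same modulus of continuity. A final step with zero input does not change $J$, so $p_n\le p_{n+1}$. In particular, $p_*$ is nonnegative and lower semicontinuous.

Fix $a,u,T$ and $\theta>0$. Divide $[0,T]$ into finitely many intervals. On each, let $\Ex_t$ be a fixed $n$-step experiment which is within $\theta$ of optimal at the left endpoint. If the intervals are short enough, then $-J(\Ex_t,a_t)\ge p_n(a_t)-2\theta$ for all $t$. Substituting in \eqref{eq:J} and letting $\theta\to0$ gives
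\[
p_{n+1}(a)\ge\frac1T\int_0^T\Big[p_n(a_t)-u(t)\tran\big(F(a_t)-F(a)\big)\Big]\dd t .
\]
Monotone convergence yields \eqref{eq:cocontent} for $p_*$. Finally, if $p$ is a co-content functional, then \eqref{eq:J}, \eqref{eq:cocontent} and induction give $J(\Ex,a)\ge-p(a)$ for every $\Ex$.
\end{proof}

The second lemma compares the available co-content with the co-content of a circuit.

\begin{lemma}\label{lem:necessity}
Every trajectory of an RC circuit, from any initial state, satisfies
\begin{equation}\label{eq:evi}
\frac1T\int_0^TP(v(t))\dd t\le P(v(0))+\frac1T\int_0^Tu(t)\tran\big(y(t)-y(0)\big)\dd t .
\end{equation}
If the circuit realizes $F$ within $\eps$ and $q(0)=0$, then, for all $u\in\U$, $t\ge0$ and $n\ge0$,
\begin{equation}\label{eq:pn}
p_n(0_t^u)\le P(v(t))+2n\eps .
\end{equation}
\end{lemma}

\begin{proof}
The Bregman divergence $\Delta(t):=E(q(t))-E(q(0))-v(0)\tran(q(t)-q(0))$ is nonnegative and vanishes at $t=0$. By convexity of $P$,
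\[
\dot\Delta=(v-v(0))\tran\big(Bu-\nabla P(v)\big)\le u\tran(y-y(0))+P(v(0))-P(v).
\]
Integrating gives \eqref{eq:evi}. By \eqref{eq:evi} and induction on $n$, an $n$-step experiment run on the circuit from the state $q(t)$ gives \eqref{eq:cyclic} an expectation of at least $-P(v(t))$. Running the same experiment on $F$ from $0_t^u$ changes each $y_k$ by at most $\eps$, and so changes \eqref{eq:cyclic} by at most $2n\eps$.
\end{proof}

The third lemma, proved in the Appendix, supplies the hardware. The circuit has one capacitor, with charge $x_b$, for each of finitely many candidate outputs $y_b$. A common current $\lambda$ keeps the largest charge near zero, and the port voltage is an average of the candidates whose charge is positive. Diode-like resistors supply currents $\beta_b$ which hold each charge above a floor. The floors may depend on the past in any continuous way.

\begin{lemma}\label{lem:selector}
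Let $\B$ be a finite set containing an element $0$. For $b\in\B$, let $y_b\in\R^m$, let $c_b\in\R$, and let $D_b:\U\to[0,\infty)$ be continuous. Suppose that $y_0=0$, $c_0=0$ and $c_b>0$ for $b\ne0$. For every $\delta>0$, there is an elementary RC circuit with the following property.

Let $u\in\U$ and $a_t=0_t^u$, and put $u(t)=0$, $a_t=0$ and $q(t)=0$ for $t<0$. Then there are Lipschitz functions $x_b$ and continuous functions $\lambda$, $\beta_b$ on $\R$ such that:
\begin{enumerate}
\item[(a)] $-D_b(a_t)-\delta\le x_b(t)\le\delta$;
\item[(b)] $\dot x_b=u\tran y_b-c_b-\lambda+\beta_b$ almost everywhere, $\beta_b\ge0$, and $\beta_b(t)\le\delta$ whenever $x_b(t)\ge-D_b(a_t)+\delta$;
\item[(c)] the set $\{y_b\mid x_b(t)>0\}$ is nonempty, and $y(t)$ is within $\delta$ of its convex hull;
\item[(d)] $|E(q(t))+x_0(t)|\le\delta$.
\end{enumerate}
\end{lemma}

We will take the candidates to be pasts, and raise the floors of those close to the actual past. Inequality \eqref{eq:cocontent} then ensures that a distant candidate cannot have positive charge.

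\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 1) says that $p_*(0)=0$. Hence Lemma~\ref{lem:available} gives the equivalence of 1) and 2), and the final assertion. Clearly 3) implies 4). If 4) holds, then \eqref{eq:pn} at $t=0$ gives $p_n(0)\le2n\eps$ for every $\eps>0$, and 1) follows. It remains to prove that 2) implies 3). Let $p$ be a co-content functional and let $\eps>0$. We construct a circuit which realizes $F$ within $3\eps$.

\medskip\noindent\emph{Step 1: a strict inequality.} Define
\[
\tilde F:=F+\eps\sum_j2^{-j}z_j,\qquad
\tilde p:=p+\frac\eps2\sum_jj|z_j|^2,\qquad
\ell(a,u):=u\tran\tilde F(a)-\tilde p(a),
\]
where the second argument of $\ell$ is a vector with $|u|\le1$. Then $|\tilde F-F|\le\eps$, the functional $\tilde p$ is lower semicontinuous, and $\tilde p(a)>0$ for $a\ne0$. For any constant $\bar z_j$, equation \eqref{eq:lags} gives
\begin{equation}\label{eq:identity}
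\frac{\mathrm d}{\mathrm dt}\frac12|z_j-\bar z_j|^2
=2^{-j}u\tran(z_j-\bar z_j)+\frac j2\Big(|\bar z_j|^2-|z_j|^2-|z_j-\bar z_j|^2\Big).
\end{equation}
Take $\bar z_j=z_j(b)$, sum over $j$, integrate along $b_t$ and combine with \eqref{eq:cocontent}. Whenever $p(b)<\infty$, we obtain
\begin{equation}\label{eq:strict}
\int_0^T\big[\ell(b_t,u(t))-\ell(b,u(t))\big]\dd t\ge\frac\eps2\,d(b_T,b)^2+\frac\eps2\int_0^Td(b_t,b)^2\dd t .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the circuit.} Choose $r_0\in(0,1]$ such that $|\tilde F(a)-\tilde F(b)|\le\eps$ whenever $d(a,b)\le r_0$. Fix any $r\in(0,r_0/3]$.

By \eqref{eq:cocontent}, $p(0_t^u)$ is finite for almost every $t$, so $\tilde p$ is finite on a dense set. By compactness, there is $C_0<\infty$ such that every past is within $r$ of some $a'$ with $\tilde p(a')\le C_0$. Put $H:=C_0+2\max|\tilde F|$. Since $\tilde p\ge0$, any such $a'$ satisfies
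\begin{equation}\label{eq:H}
\ell(a',u)\ge\ell(a'',u)-H\qquad\text{for all }a''\in\U,\ |u|\le1 .
\end{equation}
Choose $\eta\in(0,r/3]$ so small that
\begin{equation}\label{eq:eta}
5\eta\le\frac{\eps r^2}8,\qquad\frac{3\eta(H+5)}r+7\eta<\frac{\eps r^2}2 .
\end{equation}

Cover $\U$ by finitely many closed sets of diameter at most $\eta$, on each of which $\tilde F$ varies by at most $\eta$. From each set on which $\tilde p$ is not identically infinite, select a minimizer of $\tilde p$. Let $\B$ consist of these pasts and the past $0$. For every $a'$ with $\tilde p(a')<\infty$, there is then $b'\in\B$ with
\begin{equation}\label{eq:net}
d(a',b')\le\eta,\qquad\ell(b',u)\ge\ell(a',u)-\eta\quad\text{for all }|u|\le1 .
\end{equation}
Put $L:=(H+5)\log(2/r)+8$. For $b\in\B$, let $y_b:=\tilde F(b)$ and $c_b:=\tilde p(b)$, and let $D_b:\U\to[0,L]$ be continuous, with
\[
D_b(a)=0\ \text{ if }d(a,b)\le r+2\eta,\qquad D_b(a)=L\ \text{ if }d(a,b)\ge r+3\eta .
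\]
Finally, choose $h\in(0,\eta/2]$ such that $\tilde F$ varies by at most $\eta$ on sets of diameter at most $2h$. Put $\delta:=\eta h/2$, so that $4\delta\le\eta\le\min(1,\eps)$. Take the circuit of Lemma~\ref{lem:selector}, fix an input $u$, and use the notation of that lemma. Note that $u\tran y_b-c_b=\ell(b,u)$.

\medskip\noindent\emph{Step 3: a lower bound on $\lambda$.} Let $b\in\U$ and $s\le t$. For $\tau\ge s$, let $\hat b_\tau$ be the trajectory which starts from $b$ at time $s$ and is driven by the actual input. Put $T_0:=\log\max\{1,d(b,a_s)/r\}$. By \eqref{eq:metric},
\begin{equation}\label{eq:shadow}
d(\hat b_\tau,a_\tau)\le re^{-(\tau-s-T_0)} .
\end{equation}
We claim that
\begin{equation}\label{eq:lambda}
\int_s^t\lambda\dd\tau\ge\int_s^t\ell(\hat b_\tau,u(\tau))\dd\tau-HT_0-3\eta(t-s)-\eta .
\end{equation}
We may assume that $s<t$ and that the integral on the right is finite. Divide $[s,t]$ into at most $2+(t-s)/h$ intervals of positive length at most $h$, none of which has $s+T_0$ in its interior. Let $I=[t_0,t_1]$ be one of them.

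If $I$ lies before $s+T_0$, choose $a'$ within $r$ of $a_{t_0}$ with $\tilde p(a')\le C_0$, so that \eqref{eq:H} holds. If $I$ lies after $s+T_0$, let $a'$ minimize $\tilde p$ on the compact set $\{\hat b_\tau\mid\tau\in I\}$. In this case $\tilde p(a')<\infty$, and the choice of $h$ gives
\[
\ell(a',u(\tau))\ge\ell(\hat b_\tau,u(\tau))-\eta\qquad\text{for }\tau\in I .
\]
In both cases $d(a',a_{t_0})\le r+2h\le r+\eta$. Let $b'$ be given by \eqref{eq:net}. Then $d(b',a_{t_0})\le r+2\eta$, so $D_{b'}(a_{t_0})=0$, and (a) gives $x_{b'}(t_1)-x_{b'}(t_0)\le2\delta$. By (b),
\[
\int_I\lambda\dd\tau\ge\int_I\ell(b',u(\tau))\dd\tau-2\delta\ge\int_I\big[\ell(a',u(\tau))-\eta\big]\dd\tau-2\delta .
\]
Summing over $I$ proves \eqref{eq:lambda}, because $2\delta\,(2+(t-s)/h)\le\eta+\eta(t-s)$.

\medskip\noindent\emph{Step 4: distant candidates have negative charge.} Let $b\in\B$, and suppose that $d(b,a_t)>3r$. We show that $x_b(t)<0$. Consider the closed set of times
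\[
\Theta:=\{\tau\le t\mid d(b,a_\tau)\le r+3\eta\ \text{ or }\ x_b(\tau)\le-L+\delta\}.
\]
Let $s\le t$ be such that $(s,t]$ does not meet $\Theta$. On this interval, $D_b(a_\tau)=L$ and hence $\beta_b\le\delta\le\eta$. Integrating (b), and using \eqref{eq:lambda} and \eqref{eq:strict}, gives
\[
x_b(t)\le x_b(s)+HT_0+\eta+4\eta(t-s)-\frac\eps2\,d(\hat b_t,b)^2-\frac\eps2\int_s^td(\hat b_\tau,b)^2\dd\tau .
\]
For $s+T_0+1\le\tau\le t$, we have $d(b,a_\tau)\ge r$ and, by \eqref{eq:shadow}, $d(\hat b_\tau,a_\tau)\le r/2$. At these times, $\frac\eps2d(\hat b_\tau,b)^2\ge\eps r^2/8\ge5\eta$. Therefore
\begin{equation}\label{eq:stale}
x_b(t)\le x_b(s)+(H+5)T_0+6\eta-\eta(t-s)-\frac\eps2\,d(\hat b_t,b)^2 .
\end{equation}
Since $x_b$ is bounded and $T_0\le\log(2/r)$, inequality \eqref{eq:stale} fails as $s\to-\infty$. Thus $\Theta$ is nonempty, and we take $s=\max\Theta$.

If $x_b(s)\le-L+\delta$, then \eqref{eq:stale} and the choice of $L$ give $x_b(t)\le-1$. Otherwise, $d(b,a_s)\le r+3\eta\le2r$. Then $T_0\le3\eta/r$ and
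\[
d(\hat b_t,b)\ge d(b,a_t)-d(\hat b_t,a_t)\ge3r-2r=r .
\]
As $x_b(s)\le\eta$, inequalities \eqref{eq:stale} and \eqref{eq:eta} again give $x_b(t)<0$.

\medskip
It follows that every $b$ with $x_b(t)>0$ is within $3r\le r_0$ of $a_t$, so that $|y_b-\tilde F(a_t)|\le\eps$. By (c), $|y(t)-\tilde F(a_t)|\le\eps+\delta$. Hence the circuit realizes $F$ within $3\eps$.
\end{proof}

\section{Intrinsic storages for nonlinear RC circuits}\label{sec:storage}

An \emph{intrinsic storage}, in the sense of \cite{CvWS}, is a nonnegative functional of the past input whose rate of increase is at most $u\tran y$. We now ask which of these represent the energy in the capacitors of an RC circuit. The answer is obtained by subtracting the available co-content from the supply rate.

\begin{theorem}\label{thm:storage}
Let $F$ be cyclic monotone in mean, and let $S:\U\to\R$ be continuous with $S(0)=0$. The following are equivalent:
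\begin{enumerate}
\item[1)] For all $a,u\in\U$ and $T>0$,
\begin{equation}\label{eq:storage}
S(a_T)-S(a)\le\int_0^T\big[u(t)\tran F(a_t)-p_*(a_t)\big]\dd t .
\end{equation}
\item[2)] For every $\eps>0$, some RC circuit realizes $F$ within $\eps$ and, from $q(0)=0$, satisfies
\[
|E(q(t))-S(0_t^u)|\le\eps\qquad\text{for all }u\in\U,\ t\ge0 .
\]
\end{enumerate}
In this case, the circuits in 2) can be chosen to be elementary.
\end{theorem}

\begin{proof}
Suppose that 2) holds. Convexity gives $v\tran\nabla P(v)\ge P(v)$. Hence, by \eqref{eq:pn}, along trajectories from rest,
\[
\frac{\mathrm d}{\mathrm dt}E(q)=u\tran y-v\tran\nabla P(v)\le u\tran F(0_t^u)-p_n(0_t^u)+(2n+1)\eps .
\]
Integrating and letting $\eps\to0$ gives \eqref{eq:storage}, with $p_n$ in place of $p_*$, for every $a$ reachable from rest. Both sides are continuous in $a$, so the inequality holds for all $a$. Letting $n\to\infty$ gives 1).

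Now suppose that 1) holds. Taking $u=0$ and $T\to\infty$ shows that $S\ge0$. We follow the proof of Theorem~\ref{thm:main} with $p=p_*$, and put $\tilde S:=S+\frac\eps2d(\cdot,0)^2$, so that $|\tilde S-S|\le\eps$. By \eqref{eq:storage}, and \eqref{eq:identity} with $\bar z_j=0$,
\begin{equation}\label{eq:strictS}
\tilde S(a_T)-\tilde S(a)\le\int_0^T\Big[\ell(a_t,u(t))-\frac\eps2\,d(a_t,0)^2\Big]\dd t .
\end{equation}
We make two changes in Step 2. First, we take $r$ so small that
\[
\theta:=\max\{\tilde S(a)\mid d(a,0)\le2r\}\le\eps r_0^2/4 .
\]
Second, we replace $D_0$ by $\max\{\tilde S-\theta,0\}$. This function still vanishes where $d(a,0)\le r+2\eta$. Step 3 therefore remains valid, and so does Step 4 for $b\ne0$.

Fix $t\ge0$. By (a), the inequality $x_0(s)\le-D_0(a_s)+\delta$ holds whenever $d(a_s,0)\le2r$, and in particular at $s=0$. Let $s$ be the last time in $[0,t]$ at which it holds. Then $x_0(s)+\tilde S(a_s)\le\theta+\delta$. On $(s,t]$, we have $d(a_\tau,0)>2r$ and $\dot x_0\le-\lambda+\delta$. Apply \eqref{eq:lambda} with $b=a_s$, for which $\hat b_\tau=a_\tau$ and $T_0=0$. Adding \eqref{eq:strictS} gives
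\[
x_0(t)+\tilde S(a_t)\le\theta+\delta+\eta+(4\eta-2\eps r^2)(t-s)\le\theta+2\eta .
\]
Together with (a) and \eqref{eq:eta}, this yields
\begin{equation}\label{eq:track}
-\delta\le x_0(t)+\tilde S(a_t)\le\eps r_0^2/2 .
\end{equation}
By (d), it follows that $|E(q(t))-S(a_t)|\le3\eps$. Moreover, if $x_0(t)>0$, then \eqref{eq:track} gives $\frac\eps2d(a_t,0)^2\le\tilde S(a_t)\le\frac\eps2r_0^2$. So every $b\in\B$ with $x_b(t)>0$, including $b=0$, is within $r_0$ of $a_t$. As before, the circuit is elementary and realizes $F$ within $3\eps$.
\end{proof}

The family of possible storages is thus determined by the port behavior. It need not have a single member, even for a relaxation system.

\begin{example}
Let $F$ be the relaxation system \eqref{eq:relaxation}, with $B\ne0$, and let $x(a)$ be its state after the past $a$. By \eqref{eq:evi}, $p:=\frac12x\tran Ax$ is a co-content functional, so $p_*\le p$. The storage $V(a)=\frac12\langle a,\Gamma a\rangle=\frac12|x(a)|^2$ of \cite{WillemsII,CvWS} satisfies $\dot V=u\tran y-2p$, and hence \eqref{eq:storage}. For $\gamma>0$, define
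\[
W_\gamma(a):=\int_0^\infty e^{-\gamma\tau}\,p\big(a(\tau+\cdot)\big)\dd\tau .
\]
This functional is continuous, vanishes at rest, and satisfies $\dot W_\gamma=p-\gamma W_\gamma\le p$. Hence $V+W_\gamma$ also satisfies \eqref{eq:storage}. The corresponding circuits divert into their capacitors half of the power that the linear circuit would dissipate, and release it at the rate $\gamma$. For a constant past $a\notin\ker B$, we have $W_\gamma(a)=p(a)/\gamma\to\infty$ as $\gamma\to0$. Elementary circuits whose port behavior is arbitrarily close to $F$ can therefore store arbitrarily large energies.
\end{example}

\section{Linear limits of nonlinear RC circuits}\label{sec:linear}

If an elementary circuit realizes an LTI system exactly, then linearizing at the origin shows that the system is a relaxation system. In this section, we show that approximate realization gives a larger class, and then that this class is smaller than passivity and phase conditions would suggest. All systems have one port.

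\begin{theorem}\label{thm:ringing}
Let $\alpha\in(0,1)$ and $R=6/\alpha^2$, and define
\[
Z_0(s):=R+\frac{\alpha s+1}{s^2+2\alpha s+1},\qquad Z(s):=\frac1{Cs+1/Z_0(s)} .
\]
For all sufficiently small $C>0$, the system with transfer function $Z$ is stable and cyclic monotone in mean. As $C\to0$, two of its poles tend to $-\alpha\pm j\sqrt{1-\alpha^2}$.
\end{theorem}

\begin{proof}
Write $Z_0=n/(s^2+2\alpha s+1)$. This fraction is coprime, and hence so is $Z=n/(Csn+s^2+2\alpha s+1)$. The denominator is a cubic with positive coefficients. As $C\to0$, two of its roots tend to $-\alpha\pm j\sqrt{1-\alpha^2}$, and the third is then real and negative. A minimal realization, with state $(y,x)\in\R\times\R^2$, is
\[
C\dot y=u-i,\qquad y=Ri+e_1\tran x,\qquad\dot x=-A(x-e_1i),
\]
where $e_1=(1,0)\tran$ and $A$ is the rotation through the angle $\arccos\alpha$. By stability, the state is a continuous function of the past. We show that $p:=\frac12Ri^2+\frac12|x|^2$ satisfies \eqref{eq:cocontent}.

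Let a subscript $0$ denote a value at time $0$, and put $w:=i-i_0$ and $\xi:=x-e_1i_0$. Direct substitution gives
\begin{equation}\label{eq:ring}
\int_0^T\big[u(y-y_0)+p_0-p\big]\dd t=\frac C2\big(y(T)-y_0\big)^2
+\int_0^T\Big[\frac R2w^2+w\,e_1\tran(\xi-\xi_0)+\frac{|\xi_0|^2-|\xi|^2}2\Big]\dd t .
\end{equation}
We have $\dot\xi=-A\xi+Ae_1w$. Write $\xi=\xi^h+\xi^f$, where $\xi^h=e^{-At}\xi_0$. Then
\[
|\xi^h(t)|=e^{-\alpha t}|\xi_0|,\qquad
|\xi^h(t)-\xi_0|\le\frac{1-e^{-\alpha t}}\alpha|\xi_0|,\qquad
|\xi^f(t)|\le\int_0^te^{-\alpha(t-\tau)}|w(\tau)|\dd\tau .
\]
Let $\|\cdot\|$ be the norm of $L_2(0,T)$, and define $M\ge0$ by $M^2=|\xi_0|^2\int_0^T(1-e^{-2\alpha t})\dd t$. The bounds above give $\|\xi^h-\xi_0\|\le M/\alpha$ and $\|\xi^f\|\le\|w\|/\alpha$. By Fubini's theorem and the Cauchy--Schwarz inequality, they also give
\[
\int_0^T|\xi^h|\,|\xi^f|\dd t\le|\xi_0|\int_0^T|w(\tau)|\,\frac{1-e^{-2\alpha(T-\tau)}}{2\alpha}\dd\tau\le\frac{M\|w\|}{2\alpha}.
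\]
The right hand side of \eqref{eq:ring} is therefore at least
\[
\frac{M^2}2-\frac{3M\|w\|}{2\alpha}+\Big(\frac R2-\frac1\alpha-\frac1{2\alpha^2}\Big)\|w\|^2
\ge\Big(\frac R2-\frac{21}{8\alpha^2}\Big)\|w\|^2\ge0 .
\]
Thus $p$ is a co-content functional, and Theorem~\ref{thm:main} applies.
\end{proof}

Relaxation systems have real poles, so Theorems~\ref{thm:main} and~\ref{thm:ringing} have the following consequence.

\begin{corollary}\label{cor:nogo}
Consider a property of input/output maps from rest, with inputs in $\U$, which is preserved under limits that are uniform in the input and in time. If it holds for every elementary RC circuit, then it holds for a stable third order LTI system which is not a relaxation system.
\end{corollary}

Cyclic monotonicity of the Hankel operator \cite{CvWS}, tested on compactly supported pasts, is preserved under such limits. So is complete monotonicity on $(0,\infty)$ of the increments of the free response \cite{ShaliSepulchre}. By Corollary~\ref{cor:nogo}, neither can be weakened to a closed condition that covers all nonlinear RC circuits while still selecting only relaxation systems in the LTI case.

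In the other direction, the available co-content bounds the size of a resonance.

\begin{proposition}\label{prop:disc}
Let $Z$ be the transfer function of a stable, strictly proper system which is cyclic monotone in mean, with $Z(0)>0$. Then $|Z(j\omega)-Z(0)|\le Z(0)$ for all $\omega\in\R$.
\end{proposition}

\begin{proof}
Put $R=Z(0)$, and identify $c\in[-1,1]$ with the constant past $c$. In \eqref{eq:cocontent}, take $u\equiv c$ and let $T\to\infty$. Since $a_t\to c$ and $p_*$ is lower semicontinuous,
\[
p_*(a)\ge p_*(c)+c\,\big(F(a)-Rc\big).
\]
In particular, $p_*(c')\ge p_*(c)+Rc(c'-c)$ for constant pasts. Chaining this inequality along fine partitions of the segment from $0$ to $c$ gives $p_*(c)\ge Rc^2/2$. Choosing $c=F(a)/R$, we obtain $p_*(a)\ge F(a)^2/(2R)$ whenever $|F(a)|\le R$. For a small sinusoidal input applied from rest, \eqref{eq:cocontent} now gives $\int_0^Tuy\dd t\ge\frac1{2R}\int_0^Ty^2\dd t$. Dividing by $T$ and letting $T\to\infty$ gives $2R\operatorname{Re}Z(j\omega)\ge|Z(j\omega)|^2$, which is the assertion.
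\end{proof}

\begin{example}
Let $Z_0(s)=1+1/(s^2+s/2+1)$ and $Z=1/(Cs+1/Z_0)$, with $C>0$. For $\omega\ge0$, $Z_0(j\omega)$ has positive real part and nonpositive imaginary part. Hence $Z$ is stable and has the same two properties, so it is passive both from $u$ to $y$ and from $u$ to $\dot y$. Being linear, it is also passive relative to every equilibrium. However, $Z(0)=2$, while $Z(j)\to1-2j$ as $C\to0$, and $|1-2j-2|=\sqrt5>2$. For small $C$, this system satisfies the three port inequalities recalled in the Introduction, but by Proposition~\ref{prop:disc} it is not a limit of RC circuits.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Among fading memory systems, the uniform limits of nonlinear RC circuits are characterized by cyclic monotonicity in mean. The potential associated with this property is a co-content. Subtracting the least such potential from the supplied power gives a dissipation inequality whose continuous solutions are exactly the limits of capacitor energies.

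The synthesis is approximate, uses ideal transformers and widely separated element values, and comes with no useful bound on the number of elements. Exact synthesis, synthesis with linear capacitors only, and a frequency domain description of the LTI systems which are cyclic monotone in mean remain open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:selector}]
Decreasing $\delta$ strengthens the conclusion, so we assume that $\delta\le1$ and that $\delta<c_b$ for all $b\ne0$.

\medskip\noindent\emph{Step 1: the floors.} The $D_b$ are bounded and uniformly continuous, so there is $\Lambda>0$ with
\[
D_b(a)\le D_b(a')+\delta/8+\Lambda\,d(a,a')^2\qquad\text{for all }b,a,a' .
\]
Choose $j_0$ such that $\Lambda\sum_{j>j_0}|z_j(a)-z_j(a')|^2\le\delta/8$ for all $a,a'$. Given pasts $a^1,\dots,a^{k_0}$, define
\[
\phi_{bk}(a):=-D_b(a^k)-\frac\delta4-\Lambda\sum_{j\le j_0}|z_j(a)-z_j(a^k)|^2 .
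\]
Then $\phi_{bk}\le-D_b$. Taking the $a^k$ to be a sufficiently fine net of $\U$, we have
\begin{equation}\label{eq:floors}
-D_b-\delta/2\le\max_k\phi_{bk}\le-D_b .
\end{equation}
Let $G$ be a common Lipschitz constant of the functions $t\mapsto\phi_{bk}(a_t)$, over all trajectories.

List the scalar components of $z_1,\dots,z_{j_0}$, each one twice, as $\zeta_i$. By \eqref{eq:lags}, $\dot\zeta_i=-j_i\zeta_i+g_i\tran u$, where $j_i\ge1$, $|g_i|\le1/2$ and $|\zeta_i|\le1/2$. Put $f_i(s)=s$ for first copies and $f_i(s)=s+s^2/4$ for second copies. Then $f_i'>0$ on $[-1,1]$. Both $s$ and $s^2$ are linear combinations of these two functions. Hence there are affine functions
\[
\Phi_{bk}(w)=\alpha_{bk}+\sum_i\gamma_{bki}w_i
\]
such that $\phi_{bk}(a)=\Phi_{bk}(w)$ when $w_i=f_i(\zeta_i(a))$.

\medskip\noindent\emph{Step 2: the circuit.} Let $X-1$ be the maximum of $|\Phi_{bk}(w)|$ over all $b,k$ and all $w$ with $w_i\in f_i([-1,1])$. Put
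\[
M:=2+\max_b\,(|y_b|+c_b),\qquad\rho:=\frac\delta{4(M+X)},\qquad K:=M+\frac{3|\B|M}\rho+G .
\]
Let $\psi$ be smooth, positive and bounded, with
\[
\psi'>0,\qquad\psi(-\delta/4)\le\delta/k_0,\qquad\psi(\delta/4)\ge K .
\]
The last parameter is $\mu\in(0,\delta]$, which will be taken sufficiently small. Constants in $O(\mu)$ do not depend on $\mu$, on the input or on time. Let $\chi$ be smooth, with $\chi'>0$, $\chi(x)=\mu^2x$ for $x\le0$, $\chi(x)\ge\mu^2x$ for all $x$, and $\chi(\mu)=3$. Consider the system
\begin{equation}\label{eq:circuit}
\begin{aligned}
\dot\xi_i&=-j_i\xi_i+g_i\tran u-\mu\sum_{b,k}\gamma_{bki}I_{bk},\\
\dot x_b&=y_b\tran u-c_b-\lambda+\beta_b,\\
\hat y&=\sum_bv_by_b+\mu\sum_iw_ig_i,
\end{aligned}
\end{equation}
where $w_i=f_i(\xi_i)$, $v_b=\chi(x_b)$, $\sigma=\sum_bv_b$, and
\[
\lambda=\frac M\rho(\sigma-1),\qquad I_{bk}=\psi\big(\Phi_{bk}(w)-v_b/\mu^2\big),\qquad\beta_b=\sum_kI_{bk}.
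\]

Let $Q$ be the box defined by $|\xi_i|\le1$ and $-X\le x_b\le\mu$. In $Q$, we have $-\mu^2X\le v_b\le3$ and $\lambda\le3|\B|M/\rho$. Since $|y_b\tran u-c_b|\le M-2$,
\begin{equation}\label{eq:push}
\beta_b\ge K\quad\Longrightarrow\quad\dot x_b\ge G+2 .
\end{equation}
For small $\mu$ and all $|u|\le1$, the vector field points strictly into $Q$ on every face:
\begin{itemize}
\item At $\xi_i=\pm1$, we have $\pm\dot\xi_i\le-1/2+O(\mu)$.
\item At $x_b=-X$, the arguments of $\psi$ in $\beta_b$ are at least $1$, and \eqref{eq:push} applies.
\item At $x_b=\mu$, these arguments are at most $X-3/\mu^2$, so $\beta_b\le\delta$. Also $\sigma\ge2$, so $\lambda\ge M$ and $\dot x_b\le-1$.
\end{itemize}
Hence $Q$ is forward invariant. By Brouwer's theorem, it contains an equilibrium for $u=0$, whose values we mark with a star.

On $Q$, the equations \eqref{eq:circuit} have the form \eqref{eq:rc}, up to constant currents, with the following elements. Capacitor $i$ has charge $\xi_i/\mu$ and voltage $\mu^2w_i$. Capacitor $b$ has charge $x_b$ and voltage $v_b$. The corresponding rows of $B$ are $g_i\tran/\mu$ and $y_b\tran$. There are three kinds of resistor:
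\begin{itemize}
\item for each $i$, one with voltage $\mu^2w_i$ and current $j_i\xi_i/\mu$;
\item a single one with voltage $\sigma$ and current $M\sigma/\rho$;
\item for each $(b,k)$, one with voltage $\sum_i\gamma_{bki}\mu^2w_i-v_b$ and current $I_{bk}$.
\end{itemize}
Every resistor voltage is a linear form in the capacitor voltages, and these forms span. Every characteristic is smooth, with positive derivative, on the compact interval used in $Q$.

Translate the graph of each characteristic so that its equilibrium operating point is at the origin. The constant currents then cancel. Extend each characteristic from its compact interval to a smooth function on $\R$ with slope between two positive constants. The result is an elementary RC circuit. Its trajectories from rest are translates of the trajectories of \eqref{eq:circuit} from the equilibrium, and its output is $y=\hat y-\hat y^*$.

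\medskip\noindent\emph{Step 3: properties (a) and (b).} Consider such a trajectory, extended by the equilibrium to $t\le0$. We use the following barrier principle. If a Lipschitz function $\varphi$ on $\R$ is constant for $t\le0$, and $\dot\varphi<0$ almost everywhere on $\{\varphi>0\}$, then $\varphi\le0$.

The difference $\xi_i-\zeta_i(a_t)$ is a bounded solution on $\R$ of $\dot\varphi=-j_i\varphi+O(\mu)$, and is therefore $O(\mu)$. For small $\mu$, it follows that
\begin{equation}\label{eq:sensor}
|\Phi_{bk}(w(t))-\phi_{bk}(a_t)|\le\delta/4 .
\end{equation}
Suppose that $\phi_{bk}(a_t)-x_b-\delta/2>0$. Then $x_b<0$, so $v_b/\mu^2=x_b$, and \eqref{eq:sensor} gives $I_{bk}\ge K$. By \eqref{eq:push}, $\phi_{bk}(a_t)-x_b$ then has negative derivative. The barrier principle gives $x_b\ge\phi_{bk}(a_t)-\delta/2$ for every $k$. Together with \eqref{eq:floors} and $x_b\le\mu$, this proves (a).

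By \eqref{eq:floors}, \eqref{eq:sensor} and the choice of $\psi$, we have $\beta_b\le\delta$ whenever $v_b/\mu^2\ge-D_b(a_t)+\delta$. Since $v_b/\mu^2\ge x_b$, this proves (b). It also shows that
\begin{equation}\label{eq:off}
v_b\ge\mu^2\quad\Longrightarrow\quad\beta_b\le\delta .
\end{equation}

\medskip\noindent\emph{Step 4: properties (c) and (d).} If $\sigma<1-\rho$, then $\lambda<-M$, every $\dot x_b$ is positive, and $\dot\sigma>0$. Hence $\sigma\ge1-\rho$ at all times. For an upper bound, let $\bar\sigma:=\sum_b\max\{v_b,\mu^2\}$. For small $\mu$,
\[
0\le\bar\sigma-\sigma\le|\B|\mu^2(X+1)\le\rho .
\]
If $\bar\sigma>1+2\rho$, then $\lambda>M$ and some $v_b$ exceeds $\mu^2$. By \eqref{eq:off}, every such $b$ has $\dot x_b<0$. The remaining terms of $\bar\sigma$ have zero derivative almost everywhere, so $\dot{\bar\sigma}<0$. The barrier principle gives $\bar\sigma\le1+2\rho$, and thus
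\begin{equation}\label{eq:sum}
|\sigma-1|\le2\rho .
\end{equation}

At the equilibrium, the equation for $b=0$ gives $\lambda^*=\beta_0^*>0$. For $b\ne0$, it follows that $\beta_b^*=c_b+\lambda^*>\delta$, and so $v_b^*=O(\mu)$ by \eqref{eq:off}. Then \eqref{eq:sum} gives $|v_0^*-1|\le2\rho+O(\mu)$, and in particular $0<x_0^*\le\mu$. Since $y_0=0$, we also have $\hat y^*=O(\mu)$. Therefore
\[
y=\sum_{b:\,x_b>0}v_by_b+O(\mu).
\]
The weights in this sum are positive, and their total is within $2\rho+O(\mu)$ of $1$. Normalizing them changes the sum by at most $2\rho M+O(\mu)\le\delta/2+O(\mu)$. This proves (c) for small $\mu$.

Finally, capacitor $i$ has charge $O(1/\mu)$ and voltage $O(\mu^2)$, and so stores an energy $O(\mu)$. Since $\int_{-X}^\mu|\chi(x)|\dd x\le\mu^2X^2+3\mu$, capacitor $b$ stores
\[
\int_{x_b^*}^{x_b}\big(\chi(x)-v_b^*\big)\dd x=-v_b^*(x_b-x_b^*)+O(\mu).
\]
The total is $-v_0^*x_0+O(\mu)$, which differs from $-x_0$ by at most $2\rho X+O(\mu)\le\delta/2+O(\mu)$. This proves (d) for small $\mu$.
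\end{proof}

\begin{thebibliography}{99}

\bibitem{Foster} R. M. Foster, ``A reactance theorem,'' \emph{Bell System Technical Journal}, vol.~3, 1924.

\bibitem{Cauer} W. Cauer, ``Die Verwirklichung von Wechselstromwiderst\"anden vorgeschriebener Frequenzabh\"angigkeit,'' \emph{Archiv f\"ur Elektrotechnik}, vol.~17, 1926.

\bibitem{WillemsII} J. C. Willems, ``Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~352--393, 1972.

\bibitem{CvWS} T. Chaffey, H. J. van Waarde, and R. Sepulchre, ``Relaxation systems and cyclic monotonicity,'' in \emph{Proc. IEEE Conference on Decision and Control}, pp.~1673--1679, 2023. arXiv:2312.03389.

\bibitem{SCFH} R. Sepulchre, T. Chaffey, F. Forni, and Y. Huo, ``On the relaxation property of nonlinear circuit elements,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024.

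\bibitem{ShaliSepulchre} B. M. Shali and R. Sepulchre, ``Completely monotone memory systems,'' arXiv:2611.12559, 2026.

\bibitem{WuSepulchre} D. Wu and R. Sepulchre, ``A scale-space theory of memory,'' arXiv:2611.12316, 2026.

\bibitem{vdS} A. van der Schaft, ``Reciprocity of nonlinear systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~62, pp.~3019--3041, 2024.

\bibitem{CvdSC} J. Cort\'es, A. van der Schaft, and P. E. Crouch, ``Characterization of gradient control systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~44, 2005.

\bibitem{JOGC} B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco, and F. Casta\~nos, ``Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits,'' \emph{Systems \& Control Letters}, vol.~56, 2007.

\bibitem{BraytonMoser} R. K. Brayton and J. K. Moser, ``A theory of nonlinear networks. I,'' \emph{Quarterly of Applied Mathematics}, vol.~22, 1964.

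\bibitem{JOS} D. Jeltsema, R. Ortega, and J. M. A. Scherpen, ``On passivity and power-balance inequalities of nonlinear RLC circuits,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~50, 2003.

\bibitem{Rockafellar} R. T. Rockafellar, ``Characterization of the subdifferentials of convex functions,'' \emph{Pacific Journal of Mathematics}, vol.~17, pp.~497--510, 1966.

\bibitem{ASS} P.-C. Aubin-Frankowski, G. E. Sodini, and U. Stefanelli, ``Evolution variational inequalities with general costs,'' arXiv:2505.00559, 2025.

\bibitem{WillemsI} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--351, 1972.

\bibitem{BoydChua} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Transactions on Circuits and Systems}, vol.~32, pp.~1150--1161, 1985.

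\bibitem{ScellierMishra} B. Scellier and S. Mishra, ``Universal approximation theorem for nonlinear resistive networks,'' \emph{Physical Review Applied}, vol.~23, 2025.

\bibitem{HerbsterWarmuth} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, pp.~151--178, 1998.

\bibitem{HazanSeshadhri} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. International Conference on Machine Learning}, 2009.

\bibitem{Millar} W. Millar, ``Some general theorems for non-linear systems possessing resistance,'' \emph{Philosophical Magazine}, vol.~42, 1951.

\end{thebibliography}
\end{document}
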